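# Feasible KKT points from $O(\epsilon^{-2}\log m)$ Lagrangian gradients under a uniform Mangasarian–Fromovitz condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study smooth non-convex problems with $m$ inequality constraints, accessed through function values and gradients of the Lagrangian, one gradient at a time. We assume that on the feasible set the gradients are bounded and Lipschitz, the objective is bounded below and a uniform Mangasarian–Fromovitz condition holds, and that an interior point is given.

We describe a deterministic method, based on a non-coercive penalty with a weight independent of $\epsilon$, that finds a strictly feasible $\epsilon$-KKT point in $O(\epsilon^{-2}\log 2m)$ evaluations. The hidden constant depends only on the constants in the hypotheses. The order in $\epsilon$ is that of unconstrained minimization and cannot be improved. The best comparable bounds known to us have order $\epsilon^{-5/2}$. Without a qualification condition we obtain Fritz John points, with a logarithmic loss. The bounds count evaluations, not arithmetic operations.

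## 1 Introduction

Our subject is the problem

$$(P)\qquad \text{minimize } f_0(x)\quad\text{subject to } f_i(x)\le 0,\ \ i=1,\dots,m,\quad x\in\mathbb R^n,$$

with continuously differentiable, possibly non-convex data. Gonzaga and Castillo [5] treat it by means of the penalized function

$$f_{\beta,r}(x)=f_0(x)+\beta r\sum_{i=1}^m\theta\Big(\frac{f_i(x)}{r}\Big),\tag{1}$$

where $\theta$ is a smoothing of $t\mapsto\max\{0,t\}$. They prove that under the Mangasarian–Fromovitz condition a bounded weight $\beta$ eventually gives feasible minimizers. One difficulty remains: (1) becomes ill-conditioned as $r\to0$. We ask how many evaluations of the data this ill-conditioning must cost.

An attraction of smooth penalties is that they do not need the constraint Jacobian. The gradient of (1) is a single gradient of the Lagrangian,

$$\nabla\mathcal L(x,\lambda)=\nabla f_0(x)+\sum_{i=1}^m\lambda_i\nabla f_i(x).$$

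Reverse differentiation computes it at a small multiple of the cost of the function values, whereas the Jacobian takes in general $m$ reverse sweeps or $n$ forward ones. We therefore call an *evaluation* the computation of $f_0(x),\dots,f_m(x)$ at one point, followed by that of $\nabla\mathcal L(x,\lambda)$ for one chosen $\lambda\ge0$.

We say that $(x,\mu)$ is an *$(\epsilon,\eta)$-KKT pair* if

$$f_i(x)<0\ \ (i=1,\dots,m),\qquad \mu\ge0,\qquad \|\nabla\mathcal L(x,\mu)\|\le\epsilon,\qquad \sum_{i=1}^m\mu_i|f_i(x)|\le\eta .$$

An $\epsilon$-KKT point corresponds to the usual choice $\eta=\epsilon$. This calls for $r$ of order $\epsilon$, and the standard bound for the gradient method on (1) is then of order $\epsilon^{-3}$. For unconstrained problems the optimal order is $\epsilon^{-2}$ [3].

Our main result, Theorem 3.8, closes this gap. Let $G$ and $L$ be a bound and a Lipschitz constant for the individual gradients, $\Delta$ a bound on the initial objective gap, and $\rho$ a uniform Mangasarian–Fromovitz modulus. Put $\Lambda=G/\rho$. From an interior point, and for small tolerances, our algorithm finds an $(\epsilon,\eta)$-KKT pair in

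$$O\Big(\Lambda(\Delta+\eta)\Big(\frac{L}{\epsilon^2}+\frac{G\log(2m\Lambda)}{\epsilon\,\eta}\Big)\Big)\tag{2}$$

evaluations, all at interior points. The constant is absolute. Linear independence, strict complementarity and second derivatives are not needed.

The method has two ingredients. The ill-conditioned part of the Hessian of (1) is $1/r$ times a weighted sum of the matrices $\nabla f_i\nabla f_i^T$. When the multipliers have a bounded sum, this weighted sum has bounded trace, and its large part can be learned by $O(1/r)$ secant updates of a model Jacobian. However, the weights move from one group of constraints to another, and each move requires new learning. So we replace (1) by a majorant in which a weight is changed only when it is wrong by a factor of two. Every increase of a weight then lowers the majorant by a proportional amount. This bounds the total increase of the weights by $O(1/r)$, and the total number of secant updates by $O(1/r^2)$ when $r$ is of order $\epsilon$.

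**Comparison with other works.** Methods that read the whole Jacobian at each iteration need $O(\epsilon^{-2})$ iterations when the penalty parameters or multipliers stay bounded: see Cartis, Gould and Toint [4] and, for feasible iterates, Boob, Deng and Lan [1]. In our count these bounds are multiplied by a dimension.

Among methods that use only gradients of a penalized function, Lin, Ma and Xu [10] obtain the order $\epsilon^{-5/2}$ for convex constraints under Slater's condition, and $\epsilon^{-3}$ for non-convex constraints under a regularity condition. For non-convex–concave minimax problems, which include Lagrangians with bounded multipliers, Kong and Monteiro [9] and Ostrovskii, Lowy and Razaviyayn [12] obtain $\epsilon^{-5/2}$. The recent smoothed exact penalty method of Zuo, Lin, Liu and Xu [16], for equality constraints, uses of the order of $\epsilon^{-2}$ full first-order evaluations and the work of $\epsilon^{-5/2}$ products with the Jacobian. Logarithms are omitted from these orders.

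The order $\epsilon^{-2}$ is known under additional structure, for instance with constants that involve Hoffman bounds [14], or for finite minimax problems with strict complementarity [15]. Such constants are not controlled by the quantities in (2).

Several of our tools are borrowed. Separating the ill-conditioned part of the Hessian is the approach of Nash and Sofer [11], adapted to (1) in [5]. The secant updates are those of Broyden [2] and their adjoint version [13]. Griewank and Walther [6] proposed updates of this kind to avoid Jacobians in constrained optimization. Charging failed steps to the Frobenius error of a model matrix is the device by which Karmarkar, O'Carroll and Sidford [7] solve bilinear games with fewer matrix-vector products; theirs is the closest work in technique. Updating weights only after a large relative change goes back to the partial updating in [8], where it saves linear algebra. What we add is the majorant that turns delayed updates into descent, and the resulting bound for nonlinear non-convex constraints.

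Section 2 states the hypotheses and defines the majorant. Section 3 contains the algorithm and its analysis, an example giving a lower bound, and a discussion of the linear algebra. Section 4 treats convex constraints, minimax problems and infeasible starting points.

## 2 Problem and Penalty Approach

Let $\Omega$ be the feasible set of (P). A point is *interior* if all constraints are strict there. Unmarked norms are Euclidean. We use the following hypotheses, with positive constants $G,L,\Delta,\gamma$ and $\rho\le G$.

(H1) For $i=0,\dots,m$, $\|\nabla f_i\|\le G$ on $\Omega$, and $\nabla f_i$ is $L$-Lipschitz on every segment contained in $\Omega$.

(H2) A point $x^0$ is given with $f_i(x^0)\le-\gamma$ for $i=1,\dots,m$, and $f_0(x^0)-\inf_\Omega f_0\le\Delta$.

(H3) For every $x\in\Omega$ there is a unit vector $h$ such that $\nabla f_i(x)^Th\le-\rho$ for all $i\ge1$ with $f_i(x)\ge-\gamma$.

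In Sects. 2 and 3, (H1) and (H2) are always assumed and $G$, $L$ are known. We use (H3) only where it is mentioned. If $\Omega$ is compact and the Mangasarian–Fromovitz condition holds at each of its points, a finite covering gives (H3) for some $\rho$ and $\gamma$. In [5] the condition is needed only at optimal solutions, because global minimizers of (1) are assumed to be available.

**The penalty function.** We take $\theta(t)=\log(1+e^t)$, the first example in [5]. Since $\theta'=1-e^{-\theta}=e^t/(1+e^t)$ and $\theta''=\theta'(1-\theta')$, we have:

(i) $0<\theta''(t)\le\theta'(t)\le\theta(t)\le e^t$, and hence $\theta(t+s)\le e^{|s|}\theta(t)$.

(ii) $\theta'(t)\ge\theta(t)/2$ for $t\le0$, and $\theta(-1)>0.31$.

The parameters $\beta,r>0$ and an auxiliary number $\ell$ will always satisfy

$$\ell\ge\max\{1,\log(m\beta)\},\qquad r\ell\le\gamma.\tag{3}$$

Write $p_i(x)=\beta\theta(f_i(x)/r)$, so that $f_{\beta,r}=f_0+r\sum_i p_i$. Sums run over $i=1,\dots,m$. By (i) and (3):

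(iii) If $f_i(x)\le-r\ell$, then $p_i(x)\le1/m$. In particular $\sum_ip_i(x^0)\le1$, and

$$D:=f_{\beta,r}(x^0)-\inf_\Omega f_0\le\Delta+r .$$

We call $x$ *safe* if $f_i(x)\le-r$ for $i=1,\dots,m$. The point $x^0$ is safe.

(iv) If $x$ is safe and $\|d\|<r/G$, then the segment $[x,x+d]$ consists of interior points.

Indeed, the constraints are $G$-Lipschitz along the segment up to its first non-interior point, which would have to be at distance at least $r/G$ from $x$.

**The majorant.** For weights $w\in\mathbb R^m$, $w>0$, define

$$Q(x,w)=\frac12\sum_i\Big(\frac{p_i(x)^2}{w_i}+w_i\Big),\qquad \Psi(x,w)=f_0(x)+rQ(x,w).$$

Then $Q(x,w)\ge\sum_ip_i(x)$, and more precisely

$$\Psi(x,w)=f_{\beta,r}(x)+\frac r2\sum_i\frac{(p_i(x)-w_i)^2}{w_i}.\tag{4}$$

The gradient of $\Psi$ in $x$ is again a Lagrangian gradient:

$$\nabla_x\Psi(x,w)=\nabla\mathcal L(x,\lambda),\qquad \lambda_i=\frac{p_i(x)}{w_i}\,\beta\theta'\Big(\frac{f_i(x)}r\Big).\tag{5}$$

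So we may look for a KKT pair without ever making $w$ equal to $p(x)$. We say that $w$ *fits* $x$ if $w_i/2\le p_i(x)\le2w_i$ for all $i$. From (i) and (ii):

(v) If $x\in\Omega$ and $w$ fits $x$, then $w_i/8\le\lambda_i\le2p_i(x)\le4w_i$.

For $y\in\mathbb R^m$ put $\|y\|_w^2=\sum_iw_iy_i^2$.

(vi) Let $x$ be safe, let $w$ fit $x$, and let $\|d\|\le r/(3G)$. With $y_i=f_i(x+d)-f_i(x)$,

$$\Psi(x+d,w)-\Psi(x,w)\le\nabla\mathcal L(x,\lambda)^Td+2L\Big(1+\sum_iw_i\Big)\|d\|^2+\frac8r\|y\|_w^2 .$$

*Proof.* Let $\chi_i(s)=r\beta^2\theta((f_i(x)+s)/r)^2/(2w_i)$. Then $\chi_i'(0)=\lambda_i$, and for $|s|\le r/3$ property (i) gives

$$\chi_i''(s)=\frac{\beta^2(\theta'^2+\theta\theta'')}{rw_i}\le\frac{2e^{2/3}p_i(x)^2}{rw_i}\le\frac{16w_i}r .$$

By (iv) and (H1), $|y_i|\le r/3$. Hence $\chi_i(y_i)-\chi_i(0)\le\lambda_iy_i+8w_iy_i^2/r$. Add these inequalities to the change in $f_0$. Then use $f_i(x+d)-f_i(x)\le\nabla f_i(x)^Td+L\|d\|^2/2$ for $i=0,\dots,m$, and $0\le\lambda_i\le4w_i$. □

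## 3 The algorithm

The algorithm keeps a point $x$, weights $w$, and a model $M\in\mathbb R^{m\times n}$ of the Jacobian, with rows $M_i^T$. The operator $\Pi$ projects each row of a matrix onto the ball of radius $G$ centered at the origin.

**Algorithm 3.1** *Data:* $\beta,r,\ell$ satisfying (3), $a\ge1$, $\tau\in(0,G]$.

Set $\delta:=\min\{\tau/(16L),\ r/(512G)\}$, $x:=x^0$, $w:=p(x^0)$, $M:=0$. Repeat:

1. *Model.* Set $S:=\sum_iw_i$ and $W:=a+S$. Evaluate $g:=\nabla\mathcal L(x,\lambda)$, with $\lambda$ from (5). Compute a minimizer $d$ of
$$q(d)=g^Td+\frac{16}r\|Md\|_w^2\quad\text{subject to }\|d\|\le\delta,$$
and set $\pi:=-q(d)$. If $\pi\le\tau\delta W/2$, do step 2. Otherwise do step 3.

2. *Multiplier test.* Set $v:=32Md/r$ and $\mu_i:=\lambda_i+w_iv_i$. Evaluate $z:=\nabla\mathcal L(x,\mu)$.
   - If $\|z\|\le\tau W$, stop and return $(x,\mu)$.
   - Else set $e:=z-\nabla q(d)$ and $M:=\Pi\big(M+ve^T/\|v\|_w^2\big)$.

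3. *Step test.* Evaluate $y_i:=f_i(x+d)-f_i(x)$ for $i=1,\dots,m$, and set $s:=y-Md$.
   - If $\|s\|_w^2>\tau\delta Wr/128$, set $M:=\Pi\big(M+sd^T/\|d\|^2\big)$.
   - Else set $x:=x+d$. Then, for each $i$ with $p_i(x)\notin[w_i/2,2w_i]$, reset $w_i:=p_i(x)$.

An iteration is *serious* if it moves $x$, and *null* if it updates $M$. Three facts hold by construction:

- Each iteration uses at most two evaluations.
- At the start of each iteration, $w$ fits $x$.
- $\|M_i\|\le G$ for all $i$.

Lemmas 3.2–3.4 concern one iteration that starts at a safe point. We shall see afterwards how $\beta$ makes all iterates safe.

**Lemma 3.2** *In step 2,*

$$\|\nabla q(d)\|\le\frac{\tau W}2,\qquad\|v\|_w^2\le\frac{32\tau\delta W}r,\tag{6}$$

$$\frac{w_i}{16}\le\mu_i\le3p_i(x),\qquad\sum_i\mu_i|f_i(x)|\le r\ell\,(\|\mu\|_1+3).\tag{7}$$

*Proof.* Optimality of $d$ on the ball gives $\nabla q(d)^Td=-\delta\|\nabla q(d)\|$. Since $q(d)=\nabla q(d)^Td-16\|Md\|_w^2/r$, we obtain

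$$\pi=\delta\|\nabla q(d)\|+\frac r{64}\|v\|_w^2,$$

and (6) follows from $\pi\le\tau\delta W/2$.

Next, $|v_i|\le32G\delta/r\le1/16$. With (v), this gives the bounds on $\mu_i$. The indices with $|f_i(x)|\le r\ell$ contribute at most $r\ell\|\mu\|_1$ to the sum in (7). For any other index, $t=|f_i(x)|/r>\ell\ge1$, so

$$\mu_i|f_i(x)|\le3\beta rte^{-t}\le3\beta r\ell e^{-\ell}\le3r\ell/m.\qquad\square$$

**Lemma 3.3** *In a serious iteration, the move of $x$ lowers $\Psi$ by at least $\pi/2\ge\tau\delta W/4$. No reset increases $Q$ or $\Psi$. A reset that raises a weight by $b$ lowers $\Psi$ by at least $rb/2$.*

*Proof.* Use (vi), the inequality $\|y\|_w^2\le2\|Md\|_w^2+2\|s\|_w^2$, and $L\delta\le\tau/16$:

$$\Psi(x+d,w)-\Psi(x,w)\le-\pi+2LW\delta^2+\frac{16}r\|s\|_w^2\le-\pi+\frac{\tau\delta W}4\le-\frac\pi2 .$$

By (4), resetting $w_i$ lowers both $\Psi$ and $rQ$ by $r(p_i-w_i)^2/(2w_i)$. If the weight is raised, then $b=p_i-w_i>w_i$, and this amount is at least $rb/2$. □

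We measure the error of the model by

$$\Phi=\sum_iw_i\|E_i\|^2,\qquad E_i=\nabla f_i(x)-M_i .$$

This quantity is used only in the analysis.

**Lemma 3.4** *A null iteration is well defined and lowers $\Phi$ by at least $\sigma:=a\tau r/(256\delta)$.*

*Proof.* The projection $\Pi$ does not increase any $\|E_i\|$, because $\|\nabla f_i(x)\|\le G$. So we examine the updates before projection.

*Step 2.* We have $z=g+\sum_iw_iv_i\nabla f_i(x)$ and $\nabla q(d)=g+\sum_iw_iv_iM_i$. Hence $e=\sum_iw_iv_iE_i$. Since the test failed, (6) gives $\|e\|>\tau W/2$, and in particular $v\ne0$. The new errors are $E_i-v_ie/\|v\|_w^2$. Expanding the squares and using (6), we see that $\Phi$ falls by

$$\frac{\|e\|^2}{\|v\|_w^2}\ge\frac{\tau Wr}{128\delta}\ge\sigma .$$

*Step 3.* Here $\pi>0$, so $d\ne0$. By (iv) and (H1), $s_i=E_i^Td+\zeta_i$ with $|\zeta_i|\le L\delta^2/2\le\tau\delta/32$. Since $\tau\delta\le G\delta\le r/512$ and the test failed,

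$$\|\zeta\|_w^2\le\frac{W\tau^2\delta^2}{1024}\le\frac{\|s\|_w^2}{16}.$$

The new errors are $E_i-s_id/\|d\|^2$. Hence $\Phi$ falls by

$$\frac{\|s\|_w^2-2\sum_iw_is_i\zeta_i}{\|d\|^2}\ge\frac{\|s\|_w^2}{2\delta^2}\ge\frac{\tau Wr}{256\delta}\ge\sigma.\qquad\square$$

**Lemma 3.5** *Suppose that the first $k$ iterations start at safe points and none of them stops. Then*

$$k\le\frac Da\Big(\frac{64L}{\tau^2}+\frac{2400\,G}{\tau r}\Big).$$

*Proof.* By (iv), all points produced lie in $\Omega$, so $\Psi\ge\inf_\Omega f_0$ throughout. Initially $\Psi=f_{\beta,r}(x^0)$. Thus the total decrease of $\Psi$ is at most $D$, and Lemma 3.3 gives

$$\sum_{\text{serious}}\delta W\le\frac{4D}\tau,\qquad\text{total increase of the weights}\le\frac{2D}r.\tag{8}$$

As $W\ge a$, the number of serious iterations is at most

$$\frac{4D}{a\tau\delta}\le\frac Da\Big(\frac{64L}{\tau^2}+\frac{2048\,G}{\tau r}\Big).$$

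We now add up everything that contributes to $\Phi$, using $\|E_i\|\le2G$.

- Initially $\Phi\le G^2\sum_ip_i(x^0)\le G^2D/r$.
- A move of $x$ changes each $E_i$ by at most $L\delta$ in norm. It therefore raises $\|E_i\|^2$ by at most $4GL\delta$, and $\Phi$ by at most $4GL\delta W$. By (8), all moves together contribute at most $16GLD/\tau$.
- Raising a weight by $b$ raises $\Phi$ by at most $4G^2b$, and lowering a weight does not raise $\Phi$. By (8), all resets together contribute at most $8G^2D/r$.

Since $\Phi\ge0$, Lemma 3.4 bounds the number of null iterations by

$$\frac{256\delta}{a\tau r}\Big(\frac{16GLD}\tau+\frac{9G^2D}r\Big)\le\frac{261\,GD}{a\tau r},$$

where we used $L\delta\le\tau/16$ and $G\delta\le r/512$. Adding the two counts completes the proof. □

It remains to keep the iterates safe. Assume (H3), put $\Lambda=G/\rho\ge1$, and for $0<\epsilon\le G$ and $0<\eta\le\gamma$ choose

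$$\beta=2100\Lambda^2,\qquad\ell=\log(m\beta),\qquad r=\frac\eta{1000\Lambda\ell},\qquad a=\Lambda,\qquad\tau=\frac\epsilon{161\Lambda}.\tag{9}$$

These values satisfy (3), and $\beta$ does not depend on the tolerances. The next lemma is a quantitative form of the directional derivative argument in [5, Theorem 3.5].

**Lemma 3.6** *Assume (H3). Let $x\in\Omega$, let $w$ fit $x$, and suppose that $S\ge160\Lambda$. Let $h$ be given by (H3). If $w_i/16\le u_i\le3p_i(x)$ for all $i$, then*

$$\nabla\mathcal L(x,u)^Th\le-\rho S/32 .$$

*Proof.* By (iii), the sum of the $p_i(x)$ over the indices with $f_i(x)\le-r\ell$ is at most 1. Over these indices the $u_i$ therefore sum to at most 3, and the $w_i$ to at most 2. By (3), hypothesis (H3) applies to all the other indices. Hence

$$\nabla\mathcal L(x,u)^Th\le G+3G-\frac\rho{16}(S-2)\le5G-\frac{\rho S}{16}\le-\frac{\rho S}{32}.\qquad\square$$

**Lemma 3.7** *Under (H3) and (9), every iterate is safe and satisfies $Q(x,w)\le641\Lambda^2$.*

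*Proof.* The bound on $Q$ implies safety, because by (ii)

$$\beta\theta(f_i(x)/r)\le Q(x,w)\le641\Lambda^2<\beta\theta(-1).$$

Initially $Q\le1$. Suppose that the bound holds at the start of a serious iteration. The move lowers $f_0$ by at most $G\delta$, so Lemma 3.3 gives

$$r\big(Q(x+d,w)-Q(x,w)\big)\le G\delta-\pi/2.\tag{10}$$

If $S<256\Lambda^2$, then $Q(x,w)\le5S/2<640\Lambda^2$. By (10), $Q$ rises by at most $1/512$.

If $S\ge256\Lambda^2$, apply Lemma 3.6 with $u=\lambda$, which (v) allows. Take $t=\delta/(2\Lambda)$, so that $G^2t/r\le\rho/1024$. Then

$$-\pi\le q(th)\le-\frac{\rho St}{32}+\frac{16G^2St^2}r\le-\frac{\rho St}{64}\le-2G\delta .$$

By (10), $Q$ does not rise.

In both cases the bound survives the move. Resets do not increase $Q$, and null iterations leave it unchanged. □

We can now prove the main result.

**Theorem 3.8** *Assume (H1)–(H3), $0<\epsilon\le G$ and $0<\eta\le\gamma$. With the parameters (9), Algorithm 3.1 evaluates the data only at interior points and returns an $(\epsilon,\eta)$-KKT pair with $\|\mu\|_1\le960\Lambda$. The number of evaluations is at most*

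$$C\,\Lambda(\Delta+\eta)\Big(\frac L{\epsilon^2}+\frac{G\log(2m\Lambda)}{\epsilon\,\eta}\Big),$$

*where $C$ is an absolute constant.*

*Proof.* All iterates are safe by Lemma 3.7, and all trial points are interior by (iv). Lemma 3.5 shows that the algorithm stops. Substituting (9) and $D\le\Delta+\eta$ in that lemma gives the count. The final iteration is absorbed in $C$, since $\epsilon\le G$.

Consider the final iteration. If $S\ge160\Lambda$, then (7) allows $u=\mu$ in Lemma 3.6. Since $\tau\le\rho/161$, we would get

$$\frac{\rho S}{32}\le\|z\|\le\tau(\Lambda+S)\le\frac{\rho S}{160},$$

which is impossible. So $S<160\Lambda$, and $\|z\|\le161\Lambda\tau=\epsilon$. By (7), $\mu\ge0$, $\|\mu\|_1\le6S\le960\Lambda$, and $\sum_i\mu_i|f_i(x)|\le963\Lambda r\ell\le\eta$. □

The modulus $\rho$ need not be known. In the spirit of [5], we may increase the weight only after it has proved insufficient.

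**Corollary 3.9** *Under the hypotheses of Theorem 3.8, an $(\epsilon,\eta)$-KKT pair can be found within the same bound, with another absolute constant, without knowing $\rho$.*

*Proof.* Run the algorithm from $x^0$ with the guesses $\hat\Lambda=1,2,4,\dots$ in place of $\Lambda$ in (9). Abandon a run as soon as $Q>641\hat\Lambda^2$, or if it stops with $S\ge160\hat\Lambda$. Every iteration performed starts at a safe point, so Lemma 3.5 bounds the length of each run.

A run that is not abandoned returns an $(\epsilon,\eta)$-KKT pair, by the last lines of the preceding proof. If $\hat\Lambda\ge\Lambda$, then (H3) holds with modulus $G/\hat\Lambda$, and the run is not abandoned. So the last guess is less than $2\Lambda$, and the costs sum geometrically. □

Without a qualification condition, a larger weight keeps the iterates safe, and we obtain Fritz John points.

**Theorem 3.10** *Assume (H1) and (H2), with $\Delta$ known. Let $0<\epsilon\le G$ and $0<\eta\le\gamma$, and choose*

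$$\ell=2\log\big(12m(1+\Delta/\eta)\big),\quad r=\frac\eta{3\ell},\quad\beta=4\Big(1+\frac\Delta r\Big),\quad a=1,\quad\tau=\frac\epsilon{16}.$$

*After $O\big((\Delta+\eta)(L/\epsilon^2+G\ell/(\epsilon\eta))\big)$ evaluations, Algorithm 3.1 returns an interior point $x$ and $\mu\ge0$ such that*

$$\|\nabla\mathcal L(x,\mu)\|\le\epsilon(1+\|\mu\|_1),\qquad\sum_i\mu_i|f_i(x)|\le\eta(1+\|\mu\|_1).$$

*Proof.* We have $m\beta\le12m\ell(1+\Delta/\eta)=\ell e^{\ell/2}\le e^\ell$, so (3) holds. If all previous iterates are safe, the current one lies in $\Omega$, and Lemma 3.3 gives $rQ=\Psi-f_0\le D\le\Delta+r$. Hence $p_i(x)\le\beta/4<\beta\theta(-1)$, and the current iterate is safe too. Lemma 3.5 now gives the count. At the final iteration, (7) gives $W\le16(1+\|\mu\|_1)$, and both inequalities follow from the stopping test and (7). □

**An example.** One constraint suffices to show that the term $\Lambda\Delta L/\epsilon^2$ is necessary. We use the following result of Carmon, Duchi, Hinder and Sidford [3, Theorem 1 and Lemma 3]. There are absolute constants $c_0,C_0>0$ with this property. For any $L',\Delta',\epsilon'>0$ and any deterministic method that queries values and gradients, there is a function $\psi$, in some dimension, such that:

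- $\nabla\psi$ is $L'$-Lipschitz, $\psi(0)-\inf\psi\le\Delta'$, and $\|\nabla\psi\|\le C_0\sqrt{L'\Delta'}$ everywhere;
- $\|\nabla\psi\|>\epsilon'$ at the first $\lfloor c_0L'\Delta'/\epsilon'^2\rfloor$ queries.

**Proposition 3.11** *Suppose that $\Lambda\ge2$, $2\Lambda\gamma\le\Delta$, $C_0^2L\Delta\le\Lambda G^2$ and $\epsilon\le G/2$. Consider a deterministic method that finds $(\epsilon,\eta)$-KKT pairs for all problems satisfying (H1)–(H3), in all dimensions. On some such problem with $m=1$, it needs at least $\lfloor c_0\Lambda\Delta L/(8\epsilon^2)\rfloor-1$ evaluations.*

*Proof.* Take $L'=\Lambda L$, $\Delta'=\Delta/2$ and $\epsilon'=2\epsilon$. For a function $\psi$ as in the first item above, consider

$$\text{minimize } Gt\quad\text{subject to }\ (\psi(u)-Gt)/\Lambda\le0,$$

started at $u=0$, $Gt=\psi(0)+\Lambda\gamma$. The constraint gradient $(\nabla\psi/\Lambda,-\rho)$ is $L$-Lipschitz, and its squared norm is at most $G^2/2+G^2/4$. The initial gap is at most $\Delta/2+\Lambda\gamma\le\Delta$. So (H1)–(H3) hold, with $h=(0,1)$.

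At an $(\epsilon,\eta)$-KKT pair, $|G-\mu\rho|\le\epsilon$ gives $\mu\ge\Lambda/2$, and hence $\|\nabla\psi(u)\|\le2\epsilon$. Each evaluation can be answered by one query of $\psi$. Count the starting point and the output as two further queries, and apply the quoted result. □

In this range of constants, and for small $\epsilon$, Theorem 3.8 is therefore optimal up to an absolute factor whenever $G\epsilon\log(2m\Lambda)/L\le\eta\le\gamma$. For $\eta=\epsilon$ and fixed $G,L,\Lambda$, it is optimal up to a factor $O(\log2m)$.

**Computational aspects.** As stated, the algorithm stores an $m\times n$ matrix. This can be avoided.

**Fact 3.12** *Theorem 3.8 remains true, with another constant, if $M$ is set to zero after every $R$ null iterations, where $R=\lceil1282\Lambda^2G/(a\tau)\rceil=O(\Lambda^2G/\epsilon)$. The rank of $M$ is then at most $R$.*

*Proof.* Only the count of null iterations in Lemma 3.5 is affected. By Lemma 3.7, $S\le2Q\le1282\Lambda^2$. Also $\sigma\ge2a\tau G$. Setting $M=0$ therefore raises $\Phi$ by at most $G^2S\le R\sigma/2$, which is half the decrease guaranteed by the preceding $R$ null iterations. So the bound on their number at most doubles. Each update adds a matrix of rank one, and $\Pi$ only rescales rows. □

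With $M$ in factored form, the storage is $O((m+n)R)$. The subproblem in step 1 can be restricted to the span of $g$ and the rows of $M$. In $O((m+n)R^2)$ operations it is reduced to a convex trust-region problem of dimension at most $R+1$, which we assume to be solved exactly.

This overhead is linear in $m+n$, but it is larger than that of a gradient step. The method saves work only when evaluations dominate the cost. The numerical constants were chosen to keep the proofs short and are not meant for implementation.

## 4 The convex and minimax cases

For convex constraints, (H3) follows from Slater's condition, with a modulus that does not involve $m$. The objective may still be non-convex.

**Corollary 4.1** *Assume (H1) and (H2). Suppose that $f_1,\dots,f_m$ are convex, that $f_i(x^0)\le-2\gamma$ for $i\ge1$, and that $\|x-x^0\|\le B$ on $\Omega$. Then Theorem 3.8 applies with $\Lambda=\max\{1,GB/\gamma\}$.*

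*Proof.* If $x\in\Omega$ and $f_i(x)\ge-\gamma$, convexity gives $\nabla f_i(x)^T(x^0-x)\le-\gamma$. So (H3) holds with $h=(x^0-x)/\|x^0-x\|$ and $\rho=\min\{G,\gamma/B\}$. □

Next consider the minimization of $\varphi(x)=\max_{1\le i\le m}f_i(x)$. Here neither convexity nor a qualification condition is needed.

**Theorem 4.2** *Suppose that the gradients of $f_1,\dots,f_m$ are bounded by $G$ and $L$-Lipschitz on $\mathbb R^n$. Let $x^0$ be any point with $\varphi(x^0)-\inf\varphi\le\Delta$, and let $0<\epsilon\le G$ and $\eta>0$. In*

$$O\Big((\Delta+\eta)\Big(\frac L{\epsilon^2}+\frac{G\log2m}{\epsilon\,\eta}\Big)\Big)$$

*evaluations one can find $x$ and $\nu\ge0$ with $\sum_i\nu_i=1$ such that*

$$\Big\|\sum_i\nu_i\nabla f_i(x)\Big\|\le\epsilon,\qquad\varphi(x)-\sum_i\nu_if_i(x)\le\eta .$$

*Proof.* Minimize $Gt$ subject to $f_i(x)-Gt\le0$, starting from $Gt^0=\varphi(x^0)+\eta/2$. Hypotheses (H1)–(H3) hold with gradient bound $\sqrt2G$, gap $\Delta+\eta/2$, $\gamma=\eta/2$, $\rho=G$ and $h=(0,1)$. Apply Theorem 3.8 with tolerances $\epsilon/2$ and $\eta/2$.

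The $t$-component of the Lagrangian gradient gives $\|\mu\|_1\ge1/2$, and feasibility gives $\varphi(x)<Gt$. So $\nu=\mu/\|\mu\|_1$ has the required properties. □

**Infeasible starting points.** If the qualification condition extends outside $\Omega$, Theorem 4.2 supplies the interior point required by (H2), at a cost independent of the final tolerances.

**Corollary 4.3** *Suppose that the constraint gradients are bounded by $G$ and $L$-Lipschitz on $\mathbb R^n$, and let $\gamma>0$ and $0<\rho\le G$. Suppose also that whenever $\varphi(x)\ge-\gamma$, some unit vector $h$ satisfies $\nabla f_i(x)^Th\le-\rho$ for all $i\ge1$ with $f_i(x)\ge\varphi(x)-\gamma$. Then (H3) holds. From any $\hat x$, a point with $\varphi\le-\gamma$ can be found in*

$$O\Big(\frac{\max\{\varphi(\hat x),0\}+\gamma}{\rho^2}\Big(L+\frac{G^2\log2m}\gamma\Big)\Big)$$

*evaluations.*

*Proof.* Hypothesis (H3) follows because $\varphi\le0$ on $\Omega$. Add the constant function $f_{m+1}=-2\gamma$, and apply Theorem 4.2 with $\epsilon=\rho/4$ and $\eta=\gamma\rho/(4G)$.

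Suppose that the output has $\varphi(x)>-\gamma$. The indices with $f_i(x)<\varphi(x)-\gamma$, which include $m+1$, carry a total weight $b\le\eta/\gamma$ in $\nu$. Hence

$$h^T\sum_{i=1}^{m+1}\nu_i\nabla f_i(x)\le-\rho(1-b)+Gb\le-\rho/2 .$$

This contradicts the bound $\rho/4$ on the norm of the sum. □

**Remaining questions.** We do not know whether the factor $\log2m$ is necessary, and we make no claim of optimality when $\eta$ is much smaller than $\epsilon$. We also do not know whether the order $\epsilon^{-2}$ can be reached under (H1)–(H3), with only logarithmic dependence on $m$, by a method that uses $O(m+n)$ arithmetic operations per evaluation.
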